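# PRIOR INFORMATION, HIDDEN CONCEPTS, AND THE SCOPE OF CATEGORIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A decision maker predicts binary outcomes attached to tuples of features. She knows some relations among the features, and the distribution of outcomes is invariant to the renamings that preserve them. I assume that the relations leave finitely many types of tuples of each length and infinitely many features of each type. She may combine finitely many learned categories with finitely many contexts fixed in advance. Such categorization approaches Bayesian accuracy for all invariant distributions, all tuple lengths and all predetermined sequences of questions if and only if the relations create no *hidden concepts*. The proof shows that comparisons with a bounded number of prototypes are approximately sufficient statistics. There is also an environment with hidden concepts in which every learning rule does no better than a coin under some invariant distribution, while the Bayesian is almost always right.

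## 1. INTRODUCTION

A physician who must guess whether a patient tolerates a drug can reason from similar patients. She is rarely ignorant of everything else. She knows that doses are ordered, and she may know which patients are in contact. The argument in Table 1 mixes similarity, which is learned, with relations, which are known beforehand.

| | |
|---|---|
| Known in advance: | Dose 2 is higher than dose 1. Ann and Carl are both in contact with Bob. |
| Premise: | Ann and Carl reacted alike to dose 1. Carl tolerates dose 2. |
| Conclusion: | Ann tolerates dose 2. |

TABLE 1. Induction with prior information.

Pęski (2011) gives a rational foundation for the learned part. If all objects and all properties are exchangeable and data are sufficient, a decision maker (DM) who sorts them into categories eventually predicts as well as a Bayesian who knows the distribution. His Section 3.4 allows a finite prior classification, and warns that the result does not survive prior information that is too detailed. It leaves open where the boundary lies. The answer decides whether categorization is justified only near complete ignorance or also for a well-informed DM.

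I describe prior information by the group of renamings that preserve it. I assume throughout that, up to these renamings, there are finitely many tuples of each length, and that each feature has infinitely many counterparts. Orders, networks and hierarchies with sufficient symmetry all qualify. Within this class, I find the boundary.

The boundary concerns what the information implicitly names. Suppose that movies fall into infinitely many genres and the DM knows when two movies share a genre. Two questions with no movie and no customer in common can then be about the same thing, the genre. I call such a thing a hidden concept. An order or a generic network distinguishes much more than a list of genres does, and yet creates no hidden concept.

The algorithm is Pęski's, with one addition: the prediction may depend on a *context*, which takes finitely many values and is constructed from prior information alone. Questions are fixed in advance, and accuracy is measured by expected time averages. Theorem 1 supports two arguments.

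> **Argument 1.** Without hidden concepts, categorization is asymptotically optimal in every dimension and for every sequence of questions.

> **Argument 2.** With a hidden concept, there is a prediction problem in which every finite categorization is persistently biased.

In the case of genres, the remedy is to categorize the genres too. One might expect that some remedy always exists. Theorem 2 shows otherwise.

> **Argument 3.** Finiteness of the number of types does not by itself make induction possible, even with abundant data on each object and property.

Argument 1 is the hard one. Pęski's proof rests on the Aldous–Hoover representation, and the natural analogue of that representation is false here (Example 3). I replace it with a form of the Principle of Similarity: a bounded number of comparisons with *prototypes* carries almost all relevant information. The main step shows that it does not matter how the prototypes are related to the case at hand.

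## 2. RELATED LITERATURE

The closest result is Theorem 1 of Pęski (2011), together with the extensions to finite classifications and to several dimensions outlined in his Sections 3.4 and 6. Like him, I obtain merging from a bound on relative entropy, following Lehrer and Smorodinsky (1996). Noguchi (2015) and Ryabko (2019) study learnability for abstract families of distributions. My question is which symmetries generate a family that categorization can learn.

A second literature represents invariant arrays. Aldous (1981) and Hoover (1982) treat full exchangeability, Kallenberg (2005) covers ordered indices, and Austin and Panchenko (2014) cover hierarchies. Pęski (n.d.) announces decompositions for groups that satisfy a finite-dimensionality condition. Ackerman (2015) and Crane and Towsner (2018) obtain local representations under amalgamation assumptions of all orders, which exclude, for instance, the triangle-free network. Crane and Towsner also have a more general representation. In it, an outcome depends on the relations among all earlier features, so it yields no finite model to estimate. Braunfeld, Jahel, and Marimon (2024) give conditions under which invariance implies exchangeability, and they study the distribution in Example 3.

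Jahel and Tsankov (2022), building on Tsankov (2012), prove a conditional independence theorem for two sets of features. Under their assumptions, it gives the positive result in dimension one. It is my main outside tool. Prediction in higher dimensions requires independence among many overlapping sets, with a uniform bound on the size of the conditioning data. Theorem 3 and Proposition 1 supply this.

Several techniques are borrowed. Using outcomes on auxiliary indices as latent variables is classical (see Austin (2008)). Conditionally independent products are used as in Furstenberg (1977). The frames of Appendix B resemble the systems of models in Shelah (1990). Appendix D combines Gilbert–Varshamov codes with an idea from antipodal metric spaces (see Cherlin (2011)).

## 3. PRIOR INFORMATION AND PRINCIPLE OF SIMILARITY

Let $M$ be a countably infinite set of *features*. Prior information is a group $G$ of permutations of $M$ that is closed under pointwise convergence in the group of all permutations. Equivalently, $G$ consists of all permutations that preserve some family of relations. For finite $A\subseteq M$, let $G_A$ be the subgroup that fixes each element of $A$.

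**Standing assumption.** *The group $G$ has finitely many orbits on $M^n$ for each $n$ (it is* oligomorphic*), and all its orbits on $M$ are infinite.*

3.1. **Symmetric distributions.** Fix a *dimension* $D\ge1$. An *instance* is a tuple $x\in X=M^D$. Write $[x]$ for the set of entries of a tuple $x$. A *state of the world* is a function $\theta:X\to\{0,1\}$. A distribution $\omega$ over states is *symmetric* if $(\theta(gx))_{x\in X}$ has distribution $\omega$ for every $g\in G$. Problems posed on an invariant subset of $X$, such as object–property pairs, are included by setting all other outcomes to $0$.

A *concept* is a class of a $G$-invariant equivalence relation on some $M^n$. Logicians call it an imaginary. A finite set $A$ *determines* a concept if $G_A$ fixes it.

**Definition 1.** *There are* no hidden concepts *if, for all finite $A,B\subseteq M$, the group generated by $G_A$ and $G_B$ has finite index in $G_{A\cap B}$.*

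Equivalently, a concept determined by each of two sets is determined, up to finitely many possibilities, by their common features.

3.2. **Interpretation and examples.** Definition 1 holds whenever the structure has no algebraicity and has weak elimination of imaginaries (Jahel and Tsankov (2022), Lemma 2.2). It also passes to products, so objects and properties can carry separate structures.

**Example 1** (Objects and properties). *Let $M=X^1\cup X^2$ and let $G$ permute the two infinite parts separately. This is Pęski's environment. It has no hidden concepts.*

**Example 2** (Orders and networks). *The rational order, the generic partial order, the countable random graph and the generic triangle-free graph have no hidden concepts.*

**Example 3** (Parities). *Let $R$ be the edge indicator of the countable random graph. The DM knows only the parities $\pi(u,v,w)=R(u,v)+R(u,w)+R(v,w)\bmod 2$. There are no hidden concepts.¹ The array $\theta(u,v)=R(u,v)+\xi_u+\xi_v\bmod2$, with i.i.d. fair bits $\xi_u$, is uniform among the graphs with parities $\pi$. Hence it is symmetric.*

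**Example 4** (Genres). *There are infinitely many genres, each with infinitely many movies, and $G$ preserves the relation of sharing a genre. Two movies of one genre each determine it, but the empty set leaves infinitely many possibilities. The genre is a hidden concept.*

In Example 3, all pairs of distinct features lie in one orbit. A formula for $\theta(u,v)$ in terms of that orbit and i.i.d. shocks attached to subsets of $\{u,v\}$ would make $\theta$ fully exchangeable, which it is not. A single prototype $w$ resolves the difficulty:
$$\theta(u,v)=\theta(u,w)+\theta(v,w)+\pi(u,v,w)\bmod 2.$$
The first two terms are categories of $u$ and $v$. The third is a context, known in advance.

¹ *The stabilizer of a point $a$ is the group of the random graph $\pi(a,\cdot,\cdot)$. So $G_A$ and $G_B$ generate $G_{A\cap B}$ when $A\cap B\ne\emptyset$. For disjoint nonempty sets, they generate a group containing $\mathrm{Aut}(R)$, hence every $G_{gA}$ with $g\in\mathrm{Aut}(R)$, hence a point stabilizer. Being transitive, that group is $G$.*

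3.3. **Prototypes and contexts.** Suppose that there are no hidden concepts. Fix a linear order on $M$. Choose an injection $\iota:M\to M$ that maps each tuple into its own orbit. The outcomes $\theta(\iota x)$ have the same joint distribution as the outcomes $\theta(x)$, and the features outside $\iota(M)$ are free to serve as prototypes.

For $I\subseteq M$ with $|I|\le D$, define
$$K_0(I)=\iota(I),\qquad K_{m+1}(I)=K_m(I)\cup\bigcup_{J\subseteq I}W_m(J).$$
Here $W_m(J)$ is a finite list with one element from each orbit of $G_{K_m(J)}$ on $M\setminus K_m(J)$. The lists are disjoint from each other and from $\iota(M)$. Appendix A.2 shows that these choices are possible. Elements of $W_m(J)$ have *owner* $J$ and *level* $m+1$. The element $\iota(a)$ has owner $\{a\}$ and level $0$.

Identify $I$ with $\{1,\dots,|I|\}$ using the order. List $K_m(I)$ by level, then by owner, then by position in its own list. The *$m$-type* of $I$ consists of the sequence of levels and owners, together with the $G$-orbit of this list. By induction on $m$, the lists have bounded length, so there are finitely many $m$-types. The $m$-type of $I$ determines the $m'$-types of its subsets for $m'\le m$.

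The *context* $\tau_m(x)$ consists of the $m$-type of $[x]$ and the ranks of $x^1,\dots,x^D$ in $[x]$. It does not depend on $\omega$ or $\theta$.

3.4. **Principle of Similarity.** The *profile* $z_m(I)$ is the restriction of $\theta$ to $K_m(I)^D$, indexed by positions in the list. For an object $o$, the profile of $\{o\}$ records how it behaves against the prototypes. Let $H$ denote Shannon entropy.

**Proposition 1.** *Suppose that there are no hidden concepts. For every symmetric $\omega$, every $m$ and every $\delta>0$, there is $n\ge m$ such that, for all $I$ with $1\le|I|\le D$,*
$$H\big(z_m(I)\mid z_n(J):J\subsetneq I\big)\le H\big(z_m(I)\mid z_p(J):p\ge0,\ J\not\supseteq I\big)+\delta .$$

Take $I$ to consist of an object and a property. Once their two finite profiles are known, all evidence that omits one of them is almost worthless for predicting the outcome of the pair. The same $n$ works for every pair. The proof is in Appendix B.

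## 4. CATEGORIZATION

4.1. **Model of learning.** An *instance process* $\bar x=(x_1,x_2,\dots)$ is a deterministic sequence of distinct instances. In period $s$, the DM knows the record $d_s$ of earlier instances and outcomes. A *learning rule* $l$ announces a probability $l(d_s,x_s)$ that $\theta(x_s)=1$. The Bayesian rule $l_\omega$ announces the conditional probability under $\omega$. The error of $l$ is
$$\Delta_t(l;\omega,\bar x)=\frac1t\sum_{s\le t}E_\omega\big|l(d_s,x_s)-l_\omega(d_s,x_s)\big|.$$

4.2. **Categorization algorithm.** Take any function $\tau$ on $X$ with finitely many values and an integer $k\ge1$. An *assignment* $c$ gives a category $c(I)\in\{1,\dots,k\}$ to each nonempty set $I$ of at most $D$ features. The category of an instance is
$$c(x)=\big(c(\{x^i:i\in J\})\big)_{\emptyset\ne J\subseteq\{1,\dots,D\}}.$$
A *prediction function* $\rho$ is a finite table that maps a context and an instance category to $[0,1]$.

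Let $\omega^{\tau,k}$ be the following distribution. The categories $c(I)$ and the entries of $\rho$ are independent and uniform. Given these, outcomes are independent, and $\theta(x)=1$ with probability $\rho(\tau(x),c(x))$. The Bayesian rule $l^{\tau,k}$ of this distribution is a *finite categorization*.

Without hidden concepts, put $\omega^k=\omega^{\tau_k,k}$ and $l^k=l^{\tau_k,k}$. Fix weights $\alpha_k>0$ that sum to one. *Adaptive categorization* $l_C$ is the Bayesian rule of $\omega_C=\sum_k\alpha_k\omega^k$.

The DM never has to observe outcomes on the prototypes. They only define the contexts. In Example 1, the contexts can be chosen constant on $X^1\times X^2$. The algorithm is then Pęski's, apart from the category of the pair itself, which acts as idiosyncratic noise.

4.3. **Optimality of categorization.**

**Theorem 1.** *Let $G$ satisfy the standing assumption.*

*(i) If there are no hidden concepts, then for every $D$ and every symmetric $\omega$,*
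$$\lim_{k\to\infty}\limsup_{t\to\infty}\ \sup_{\bar x}\Delta_t(l^k;\omega,\bar x)=0\qquad\text{and}\qquad\lim_{t\to\infty}\ \sup_{\bar x}\Delta_t(l_C;\omega,\bar x)=0 .$$

*(ii) Otherwise, there are $D$, a symmetric $\omega$ and an instance process $\bar x$ such that, for every finite-valued $\tau$ and every $k$,*
$$\liminf_{t\to\infty}\Delta_t(l^{\tau,k};\omega,\bar x)\ge\tfrac1{16}.$$

Part (i) needs no condition on the amount of data per feature. The speed of convergence may depend on $\omega$, but not on the instance process. Part (ii) allows arbitrary contexts, including ones tailored to $\omega$ and $\bar x$. The failure is therefore not caused by my choice of prototypes. The proof is in Appendix C.

4.4. **Uniqueness of optimal solution.** Suppose that the DM chooses from a finite set of actions and has a payoff $u$ that depends on her action and the current outcome.

**Corollary 1.** *Suppose that there are no hidden concepts, and fix a symmetric $\omega$ and a process $\bar x$. The expected average payoff from best responses to $l_C$ falls short of the Bayesian's by $o(1)$. If $\Delta_t(l;\omega,\bar x)\to0$, then*
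$$\frac1t\sum_{s\le t}E_\omega|l(d_s,x_s)-l_C(d_s,x_s)|\to0.$$

*Proof.* A best response to probability $q$ loses at most $4\|u\|_\infty|p-q|$ when the true probability is $p$. Apply Theorem 1(i) and the triangle inequality. □

## 5. LIMITS OF INDUCTION

Theorem 1(ii) concerns one class of rules. The next result concerns all rules, including those that make full use of the prior information.

**Theorem 2.** *There is a group $G$ on a set $M=X^1\cup X^2$ of objects and properties that satisfies the standing assumption and has the following property. Every sequence of distinct object–property pairs becomes, after an injective renaming of objects and of properties, a process $\bar x$ such that for every learning rule $l$ there is a symmetric $\omega$ with*

1. *$l_\omega(d_s,x_s)=\theta(x_s)$ almost surely in all but $o(t)$ of the first $t$ periods;*
2. *$\Delta_t(l;\omega,\bar x)\to\frac12$.*

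Renaming preserves the number of observations per feature. In particular, the process can satisfy Pęski's sufficient data condition. The environment contains infinitely many independent regularities. Only finitely many are visible among any bounded number of features, so the number of types stays finite. Along $\bar x$, almost every period tests a new one. The proof is in Appendix D.

## 6. EXTENSIONS

*Naming hidden concepts.* In Example 4, write a movie as a pair consisting of a genre and a serial number. A symmetric customer–movie array is then a three-dimensional array that is exchangeable in each coordinate, and Theorem 1(i) applies. Theorem 2 shows that no such repair works in general. I do not have a characterization of the groups for which some learning rule is optimal.

*Random questions.* The bounds in Theorem 1(i) are uniform in $\bar x$. They therefore hold for any random instance process that is independent of $\theta$.

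*Fixed dimension.* The dimension in Theorem 1(ii) depends on $G$. I do not claim that Definition 1 is necessary for optimality in one prescribed dimension.

## REFERENCES

ACKERMAN, N. (2015): "Representations of Aut(M)-Invariant Measures," arXiv preprint.

ALDOUS, D. (1981): "Representations for Partially Exchangeable Arrays of Random Variables," *Journal of Multivariate Analysis*, 11, 581–598.

AUSTIN, T. (2008): "On Exchangeable Random Variables and the Statistics of Large Graphs and Hypergraphs," *Probability Surveys*, 5, 80–145.

AUSTIN, T., AND D. PANCHENKO (2014): "A Hierarchical Version of the de Finetti and Aldous–Hoover Representations," *Probability Theory and Related Fields*, 159, 809–823.

BRAUNFELD, S., C. JAHEL, AND P. MARIMON (2024): "When Invariance Implies Exchangeability (and Applications to Invariant Keisler Measures)," arXiv:2408.08370.

CHERLIN, G. (2011): "Two Problems on Homogeneous Structures, Revisited," *Contemporary Mathematics*, 558.

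CRANE, H., AND H. TOWSNER (2018): "Relatively Exchangeable Structures," *Journal of Symbolic Logic*, 83, 416–442.

FURSTENBERG, H. (1977): "Ergodic Behavior of Diagonal Measures and a Theorem of Szemerédi on Arithmetic Progressions," *Journal d'Analyse Mathématique*, 31, 204–256.

HODGES, W. (1993): *Model Theory*. Cambridge University Press.

HOOVER, D. (1982): "Row-Column Exchangeability and a Generalized Model for Probability," in *Exchangeability in Probability and Statistics*. North-Holland.

JAHEL, C., AND T. TSANKOV (2022): "Invariant Measures on Products and on the Space of Linear Orders," *Journal de l'École polytechnique – Mathématiques*, 9, 155–176; arXiv:2007.00281.

KALLENBERG, O. (2005): *Probabilistic Symmetries and Invariance Principles*. Springer.

LEHRER, E., AND R. SMORODINSKY (1996): "Compatible Measures and Merging," *Mathematics of Operations Research*, 21, 697–706.

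NOGUCHI, Y. (2015): "Merging with a Set of Probability Measures: A Characterization," *Theoretical Economics*, 10, 411–444.

PĘSKI, M. (2011): "Prior Symmetry, Similarity-Based Reasoning, and Endogenous Categorization," *Journal of Economic Theory*, 146, 111–140.

——— (n.d.): "Decomposition of Uncertainty in Invariant Distributions," extended abstract.

RYABKO, D. (2019): "On Asymptotic and Finite-Time Optimality of Bayesian Predictors," *Journal of Machine Learning Research*, 20, 1–24.

SHELAH, S. (1990): *Classification Theory*, 2nd ed. North-Holland.

TSANKOV, T. (2012): "Unitary Representations of Oligomorphic Groups," *Geometric and Functional Analysis*, 22, 528–555.

## APPENDIX A. PRELIMINARIES

Appendices A, B and C.1 assume that there are no hidden concepts. The letters $A,B,C,Q$ denote finite sets of features. I use Neumann's lemma: if all orbits of a group action are infinite, any finite set can be moved off any other finite set (Hodges (1993), Section 4.2).

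A.1. **Stabilizers.** A subgroup is *open* if it contains some $G_B$. The open subgroups are exactly the stabilizers of concepts (Jahel and Tsankov (2022), Section 2). Let $\mathrm{cl}(A)$ be the set of concepts with a finite $G_A$-orbit.

Let $\Gamma_A$ be the intersection of the open subgroups of finite index in $G_A$. It is the pointwise stabilizer of $\mathrm{cl}(A)$, and it is normal in $G_A$. Also, $g\Gamma_Ag^{-1}=\Gamma_{gA}$, and $\Gamma_B\subseteq\Gamma_A$ when $A\subseteq B$.

**Lemma 1.** *For each $n$, some open subgroup of finite index in $G_A$ has the same orbits on $M^n$ as $\Gamma_A$.*

*Proof.* Call two tuples equivalent if they share an orbit of every open normal subgroup of finite index in $G_A$. There are finitely many $G_A$-invariant equivalence relations on $M^n$. Hence one such subgroup $V_n$ induces this equivalence on $M^n$. Equivalent $n$-tuples share a $V_{n+1}$-orbit, so any one-point extension of either can be matched by the other. Going back and forth, we map the first tuple to the second by a permutation that sends every tuple to an equivalent one. Open subgroups are closed, so this permutation belongs to $\Gamma_A$. □

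**Lemma 2.** *All orbits of $G_A$ outside $A$ are infinite, and $\mathrm{cl}(A)\cap\mathrm{cl}(B)=\mathrm{cl}(A\cap B)$.*

*Proof.* Suppose that $a\notin A$ has a finite $G_A$-orbit $O$. The stabilizer of $A\cup(O\setminus\{a\})$ then lies in $G_{\{a\}}$. By Definition 1, $G_{\{a\}}$ has finite index in $G$. This contradicts the standing assumption.

Let $e\in\mathrm{cl}(A)\cap\mathrm{cl}(B)$ be the class of a tuple $w$. The stabilizer of $e$ in $G_A$ has finite index, so it has infinite orbits outside $A$. Use it to move $[w]\setminus A$ off $B$. This gives a set $A'\supseteq A$ that determines $e$, with $A'\cap B=A\cap B$. In the same way, find $B'\supseteq B$ that determines $e$, with $A'\cap B'=A\cap B$. Definition 1 gives $e\in\mathrm{cl}(A\cap B)$. The other inclusion is immediate. □

A.2. **Dense and rich sets.** A set $S\subseteq M$ is *dense* if it meets every orbit of $G_A$ outside $A$, for every finite $A$. It is *rich* if this holds for every finite $A\subseteq S$.

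By enlarging $A$, one sees that a dense set meets each such orbit in infinitely many points. It therefore stays dense after finitely many deletions. Since there are countably many orbits to consider, it can also be split into two dense sets.

**Lemma 3.** *Suppose that $S$ is dense, or that $S$ is rich and contains $A$. For every $B$, there is $g\in\Gamma_A$ with $g(B\setminus A)\subseteq S$.*

*Proof.* With $G_A$ in place of $\Gamma_A$, move the points one at a time, fixing those already placed. Now list $B\setminus A$ as a tuple. By Lemma 1, its $G_A$-orbit splits into finitely many $\Gamma_A$-orbits. Move representatives of all of them into $S$ by a single element of $G_A$. This element permutes the $\Gamma_A$-orbits, so each of them has a representative in $S$. □

Suppose that each tuple in a sequence $a^0,a^1,\dots$ shares an orbit with an initial segment of the next. Repeated use of Lemma 3 gives one infinite list, inside any prescribed dense set, with initial segments in the orbits of $a^0,a^1,\dots$. I call this *realizing* the sequence.

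Realizing an enumeration of $M$ gives $\iota$ with $M\setminus\iota(M)$ dense. Enumerate the pairs $(m,J)$ so that each follows the finitely many pairs on which $K_m(J)$ depends. Choose $W_m(J)$ in $M\setminus\iota(M)$, avoiding the finitely many points used so far. This justifies Section 3.3.

**Lemma 4.** *Let $A_1,\dots,A_n\subseteq B$ and $C=\bigcap_jA_j$. Let $w$ and $w'\in\Gamma_Cw$ be tuples that avoid $B$. They are joined by a finite chain of tuples that avoid $B$, in which consecutive tuples share an orbit of some $\Gamma_{A_j}$.*

*Proof.* Let $\Lambda$ be the group generated by the $\Gamma_{A_j}$. It contains $\Gamma_B$ and is normalized by $G_B$. Take $V\subseteq G_B$ from Lemma 1 for the length of $w$. The group $V\Lambda$ is open, so it is the stabilizer of a concept $e$. Each $\Gamma_{A_j}$ fixes $e$, so $e\in\mathrm{cl}(A_j)$ by Lemma 1. By Lemma 2, $e\in\mathrm{cl}(C)$, and hence $\Gamma_C\subseteq V\Lambda$. The choice of $V$ now gives $w'\in\Lambda w$.

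Write $w'=\gamma_mw$, where $\gamma_i=g_i\cdots g_1$ and each $g_i$ lies in some $\Gamma_{A_j}$. The tuple $w$ avoids $B\cup\gamma_m^{-1}B$. By Lemma 3, there is $h\in\Gamma_{B\cup\gamma_m^{-1}B}$ such that $hw$ avoids every $\gamma_i^{-1}B$. The chain
$$w,\ hw,\ \gamma_1hw,\ \dots,\ \gamma_mhw,\ w'$$
works, because $h$ and $\gamma_mh\gamma_m^{-1}$ belong to $\Gamma_B$. □

A.3. **Independence of two sets.** Consider a continuous unitary representation of $G$. Let $\mathcal H_A$ be the closure of the vectors fixed by some open subgroup of finite index in $G_A$. Let $\Pi_A$ be the projection on $\mathcal H_A$. Then $\Gamma_A$ fixes $\mathcal H_A$ pointwise, and $\Pi_A$ commutes with $G_A$.

**Fact** (Jahel and Tsankov (2022), Proposition 3.2). *For a closed oligomorphic group, if $\mathrm{cl}(A)\cap\mathrm{cl}(B)=\mathrm{cl}(A\cap B)$, then $\Pi_A\Pi_B=\Pi_{A\cap B}$.*

By Lemma 2, this applies to all $A$ and $B$. It also applies to representations of the oligomorphic group $G_C$ when $A,B\supseteq C$.

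Fix a symmetric $\omega$. The group acts on $L^2(\omega)$, with $g$ sending the variable $\theta(x)$ to $\theta(gx)$. Let $\mathcal F_A$ be generated by the events fixed by some open subgroup of finite index in $G_A$. Events and $\sigma$-fields are taken modulo null sets. Then $L^2(\mathcal F_A)=\mathcal H_A$, and $\theta(x)$ is $\mathcal F_{[x]}$-measurable.

For any $S\subseteq M$, let $\mathcal F_S=\bigvee_{A\subseteq S}\mathcal F_A$ and $E_S=E[\,\cdot\mid\mathcal F_S]$. The Fact and martingale convergence give
$$E_SE_{S'}=E_{S\cap S'}.\tag{A.1}$$

If $S$ is rich, then $\mathcal F_S$ is generated by the outcomes on $S^D$. To see this, approximate an $\mathcal F_A$-measurable variable, where $A\subseteq S$, by a function of finitely many outcomes. Move their features into $S$ by an element of $\Gamma_A$. The variable itself does not change.

## APPENDIX B. SUFFICIENCY OF PROTOTYPES

B.1. **Two lemmas.** For a finite nonempty family $\mathcal S$ of subsets of $M$, let $\mathcal F_{\mathcal S}=\bigvee_{S\in\mathcal S}\mathcal F_S$, with conditional expectation $E_{\mathcal S}$. Define
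$$\mathcal S^B=\{S\cup(M\setminus B):S\in\mathcal S\},\qquad\mathcal S\wedge\mathcal S'=\{S\cap S':S\in\mathcal S,\ S'\in\mathcal S'\}.$$

**Lemma 5.** *(a) If $\bigcap\mathcal S$ is dense and $f\in L^2(\mathcal F_B)$, then $E_{\mathcal S}f=E_{\mathcal S^B}f\in L^2(\mathcal F_B)$. Thus, among such families, $E_{\mathcal S}f$ depends only on the traces $S\cap B$.*

*(b) If $\bigcap(\mathcal S\cup\mathcal S')$ is dense, then $\mathcal F_{\mathcal S}$ and $\mathcal F_{\mathcal S'}$ are independent given $\mathcal F_{\mathcal S\wedge\mathcal S'}$.*

*Proof.* (a) The operator $E_{\mathcal S^B}$ commutes with $G_B$, so $h=E_{\mathcal S^B}f$ is $\mathcal F_B$-measurable. Approximate $h$ by a polynomial in bounded variables, each measurable with respect to a finite subset of a member of $\mathcal S^B$. Move the points of these subsets that lie outside $B$ into $\bigcap\mathcal S$ by an element of $\Gamma_B$. This fixes $h$ and makes the polynomial $\mathcal F_{\mathcal S}$-measurable. So $h$ is measurable with respect to $\mathcal F_{\mathcal S}\subseteq\mathcal F_{\mathcal S^B}$.

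(b) First let $\mathcal S'=\{S'\}$. Consider $f=\prod_{S\in\mathcal S}f_S$, with $f_S$ bounded and $\mathcal F_{B\cap S}$-measurable. Put $A=B\cap S'$, so that $E_{S'}f=E_Af$. Choose $g_1,g_2,\ldots\in\Gamma_A$ such that the sets $g_n(B\setminus A)$ are disjoint and lie in the common dense set. Each $g_nf$ is $\mathcal F_{\mathcal S\wedge\mathcal S'}$-measurable. By (A.1), the variables $g_nf-E_Af$ are orthogonal, so the averages of $g_nf$ converge to $E_Af$. Such products span a dense subspace of $L^2(\mathcal F_{\mathcal S})$, and the claim follows.

Next let $\mathcal S'=\mathcal S''\cup\{S'\}$, and put $\mathcal C=\mathcal F_{\mathcal S\wedge\mathcal S'}$. By induction, $\mathcal F_{\mathcal S}$ is independent of $\mathcal F_{\mathcal S''}$ given $\mathcal F_{\mathcal S\wedge\mathcal S''}$. The same holds given $\mathcal C$, which lies between this field and $\mathcal F_{\mathcal S}$. The first case, applied to $\mathcal S\cup\mathcal S''$ and $S'$, shows in the same way that $\mathcal F_{\mathcal S}$ is independent of $\mathcal F_{S'}$ given $\mathcal C\vee\mathcal F_{\mathcal S''}$. The chain rule for conditional independence completes the proof. □

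The next lemma says that the predictability of a variable from a set $P$ does not depend on how its remaining features are related to $P$.

**Lemma 6.** *Let $M\setminus P$ be dense and contained in every member of $\mathcal S$. Let $f$ be bounded and $\mathcal F_B$-measurable, and put $A=B\cap P$. If $\gamma\in\Gamma_A$ and $\gamma B\cap P=A$, then*
$$\big\|E[f\mid\mathcal F_P\vee\mathcal F_{\mathcal S}]\big\|_2=\big\|E[\gamma f\mid\mathcal F_P\vee\mathcal F_{\mathcal S}]\big\|_2 .$$

*Proof.* By martingale convergence, we may replace $\mathcal F_P$ with a finite partition $\mathcal A\subseteq\mathcal F_Q$, where $A\subseteq Q\subseteq P$. With $0/0=0$, put
$$\Phi(u)=\big\|E[u\mid\mathcal A\vee\mathcal F_{\mathcal S}]\big\|_2^2=\sum_{a\in\mathcal A}E\,\frac{(E_{\mathcal S}(u1_a))^2}{E_{\mathcal S}1_a}.$$
Take two copies of the state that are conditionally independent over $\mathcal F_{\mathcal S}$. The resulting inner product satisfies
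$$\langle u\otimes u',v\otimes v'\rangle_{\mathcal S}=E\big[E_{\mathcal S}(uv)\,E_{\mathcal S}(u'v')\big].$$
The vector $\kappa=\sum_a1_a\otimes(1_a/E_{\mathcal S}1_a)$ has squared norm at most $|\mathcal A|$, and $\Phi(u)=\langle u\otimes u,\kappa\rangle_{\mathcal S}$.

Choose $g_n,h_n\in\Gamma_Q$ such that all the sets $g_n(B\setminus A)$ and $h_n\gamma(B\setminus A)$ are pairwise disjoint and avoid $P$. Put $u_n=g_nf$ and $v_n=h_n\gamma f$. The families $\mathcal S$ and $\mathcal S^Q$ have the same traces on $Q\cup(M\setminus P)$, and $E_{\mathcal S^Q}$ commutes with $g_n$. Lemma 5(a) therefore gives
$$E_{\mathcal S}(u_n1_a)=g_nE_{\mathcal S}(f1_a),\qquad E_{\mathcal S}1_a=g_nE_{\mathcal S}1_a .$$
Hence $\Phi(u_n)=\Phi(f)$. Likewise, $\Phi(v_n)=\Phi(\gamma f)$.

Take two different terms $u=gf$ and $v=g'f$ of the list $u_1,v_1,u_2,v_2,\dots$. Here $g,g'\in\Gamma_A$, $gB\cap g'B=A$ and $(gB\cup g'B)\cap P=A$. By Lemma 5(a),
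$$\langle u\otimes u,v\otimes v\rangle_{\mathcal S}=\langle u\otimes u,v\otimes v\rangle_{\mathcal S^A}.$$
The field $\mathcal F_{\mathcal S^A}$ is $G_A$-invariant. So the diagonal action of $G_A$ is a continuous unitary representation for the inner product on the right. In it, $f\otimes f\in\mathcal H_B$. By the Fact, the right side equals $\|\Pi_A(f\otimes f)\|^2_{\mathcal S^A}$, whichever two terms were chosen.

It follows that the differences $u_n\otimes u_n-v_n\otimes v_n$ are orthogonal for $\langle\cdot,\cdot\rangle_{\mathcal S}$. They are bounded, so they converge weakly to zero. Each has inner product $\Phi(f)-\Phi(\gamma f)$ with $\kappa$. That number is therefore zero. □

B.2. **Frames.** Let $N$ be a finite nonempty set. A *frame* over $N$ is a set $K\subseteq M$ with labels $\lambda(a)\subseteq N$, $a\in K$, such that

- $M\setminus K$ is dense;
- $K(I)=\{a\in K:\lambda(a)\subseteq I\}$ is rich for every $I\subseteq N$.

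For any labelled set $K$, put $T_j=\{a\in K:j\in\lambda(a)\}$ and
$$\mathcal Y(K)=\bigvee_{j\in N}\mathcal F_{K\setminus T_j},\qquad\mathcal Z(K)=\bigvee_{j\in N}\mathcal F_{M\setminus T_j}.$$
The first field uses only features in the frame. The second may use any outside features as well.

**Theorem 3.** *Suppose that there are no hidden concepts and $\omega$ is symmetric. For every frame $K$, the fields $\mathcal F_K$ and $\mathcal Z(K)$ are independent given $\mathcal Y(K)$.*

*Proof.* Use induction on $|N|$. The case $|N|=1$ is (A.1). Let $|N|\ge2$.

*Step 1: reduction to one face.* Take any frame $K$ over $N$ and any $j\in N$. Put
$$P=K\setminus T_j,\qquad\mathcal S=\{M\setminus(T_i\cap P):i\ne j\}.$$
I claim that if $f\in L^2(\mathcal F_K)$ is $\mathcal Z(K)$-measurable, then
$$E[f\mid\mathcal Y(K)]=E[f\mid\mathcal F_P\vee\mathcal F_{\mathcal S}].\tag{B.1}$$

Let $\mathcal N=\bigvee_{i\ne j}\mathcal F_{M\setminus T_i}$. By Lemma 5(b), $\mathcal Z(K)$ and $\mathcal F_{\mathcal S}$ are independent given $\mathcal N$. Indeed, $T_i\subseteq T_j\cup(T_i\cap P)$, so each of the pairwise intersections lies in some $M\setminus T_i$ with $i\ne j$, and each such set occurs among them. Since $\mathcal F_P\subseteq\mathcal Z(K)$, the right side of (B.1) equals $E[f\mid\mathcal F_P\vee\mathcal N]$.

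Deleting $j$ from all labels gives a frame over $N\setminus\{j\}$. By induction, $\mathcal F_K$ and $\mathcal N$ are independent given $\bigvee_{i\ne j}\mathcal F_{K\setminus T_i}$. Since $\mathcal F_P\subseteq\mathcal F_K$, we get $E[f\mid\mathcal F_P\vee\mathcal N]=E[f\mid\mathcal Y(K)]$. This proves (B.1).

*Step 2: the value of a list of prototypes.* Now fix $K$. It suffices to show that $f=E[f_0\mid\mathcal Z(K)]$ is $\mathcal Y(K)$-measurable when $f_0$ is bounded and $\mathcal F_B$-measurable for a finite $B\subseteq K$.

Give $B$ its labels from $K$, and give each translate $gB$ the transported labels. A frame *extends* a labelled set if it contains that set with the same labels. By Lemma 5(a), $f$ is measurable with respect to $\mathcal F_B$ and with respect to $\mathcal Z(B)$. By the same lemma, $gf$ is $\mathcal Z(K')$-measurable whenever the frame $K'$ extends $gB$.

For a tuple $w$ that avoids $B$, define
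$$r(w)=\inf\big\{\|E[f\mid\mathcal Y(K')]\|_2:\ K'\text{ extends }B,\ [w]\subseteq K'(\emptyset)\big\}.$$
By symmetry, the infimum is unchanged when $(f,B,w)$ is replaced by $(gf,gB,gw)$.

*Step 3: invariance of the value.* Fix $j$ and put $A=B\setminus T_j$. Suppose that $g\in\Gamma_A$ and that both $w$ and $gw$ avoid $B$. I claim that $r(gw)=r(w)$.

Let $K'$ be a frame in the definition of $r(w)$, and put $P=K'(N\setminus\{j\})$. Then $B\cap P=A$. The set $g^{-1}B$ avoids $w$, so Lemma 3 gives $h\in\Gamma_{A\cup[w]}$ with $hg^{-1}(B\setminus A)\subseteq M\setminus K'$. Put $\gamma=hg^{-1}\in\Gamma_A$. Then $\gamma(gw)=w$ and $\gamma B\cap P=A$.

Split $M\setminus(K'\cup\gamma B)$ into two dense sets and let $L$ be one of them. Define
$$K''=P\cup\gamma(B\setminus A)\cup L .$$
Keep the labels on $P$, use the transported labels on $\gamma(B\setminus A)$, and give each point of $L$ the label $\{j\}$. If $j\notin I$, then $K''(I)=K'(I)$. If $j\in I$, then $K''(I)\supseteq L$ is dense. So $K''$ is a frame. It extends $\gamma B$, and $[w]\subseteq K''(\emptyset)$.

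The frames $K'$ and $K''$ have the same $P$ and $\mathcal S$ in Step 1. By (B.1) and Lemma 6,
$$\|E[f\mid\mathcal Y(K')]\|_2=\|E[\gamma f\mid\mathcal Y(K'')]\|_2\ge r(gw).$$
Thus $r(w)\ge r(gw)$. Applying this to $g^{-1}$ gives equality.

*Step 4: conclusion.* Fix $\varepsilon>0$. Since $f$ is $\mathcal Z(B)$-measurable, there is a tuple $w$ that avoids $B$ with
$$\Big\|E\Big[f\ \Big|\ \bigvee_j\mathcal F_{(B\setminus T_j)\cup[w]}\Big]\Big\|_2\ge\|f\|_2-\varepsilon .$$
Hence $r(w)\ge\|f\|_2-\varepsilon$.

Let $C=B\cap K(\emptyset)=\bigcap_j(B\setminus T_j)$. The set $K(\emptyset)$ is rich, so by Lemma 3 it contains a tuple $w'\in\Gamma_Cw$. This tuple avoids $C$, and therefore avoids $B$. Lemma 4 and Step 3 give $r(w')=r(w)$. Consequently,
$$\|E[f\mid\mathcal Y(K)]\|_2\ge r(w')\ge\|f\|_2-\varepsilon .$$
Since $\varepsilon$ is arbitrary, $f$ is $\mathcal Y(K)$-measurable. □

B.3. **Proof of Proposition 1.** Label $K_m(I)$ by owners. If $J$ omits $a\in I$, then $K_p(J)$ avoids $T_a$, so $z_p(J)$ is $\mathcal Z(K_m(I))$-measurable. It is therefore enough to find $n\ge m$ such that
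$$b_n(I):=H\big(z_m(I)\mid z_n(J):J\subsetneq I\big)-H\big(z_m(I)\mid\mathcal Z(K_m(I))\big)\le\delta$$
for all $I$. By symmetry, $b_n(I)$ depends only on the $n$-type of $I$. It is nonincreasing in $n$.

Suppose that for every $n\ge m$ there is $I_n$ with $b_n(I_n)>\delta$. Pass to a subsequence along which the $p$-type of $I_n$ is eventually constant for each $p$. Realize the limiting lists inside a dense set with dense complement. Let $K$ be their union, labelled by owners, which are now subsets of a fixed set $N$ of ranks.

The set $K$ is a frame. Indeed, a finite $A\subseteq K(J)$ lies in the part $A'$ of $K(J)$ of level at most $p$, for some $p$. Every $G_A$-orbit outside $A$ is infinite, so it contains a $G_{A'}$-orbit outside $A'$. By construction, that orbit has a representative of level $p+1$ with owner $J$.

Let $B$ be the part of $K$ of level at most $m$, and let $z$ be the outcomes on $B^D$. Let $\mathcal Y_p$ be generated by the outcomes on $K(J)^D$, $J\subsetneq N$, whose features have level at most $p$. By monotonicity and the choice of the subsequence,
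$$H(z\mid\mathcal Y_p)>H(z\mid\mathcal Z(B))+\delta\qquad\text{for all }p\ge m.$$
Since the sets $K(J)$ are rich, $\mathcal Y_p$ increases to $\mathcal Y(K)$. By Theorem 3 and Lemma 5(a),
$$\lim_pH(z\mid\mathcal Y_p)=H(z\mid\mathcal Y(K))=H(z\mid\mathcal Z(K))=H(z\mid\mathcal Z(B)).$$
This is a contradiction. □

## APPENDIX C. PROOF OF THEOREM 1

C.1. **Part (i).** Write $\omega_S$ for the distribution of outcomes on a finite set $S\subseteq X$, and $\mathrm{KL}$ for relative entropy.

**Lemma 7.** *For every symmetric $\omega$, every $\varepsilon>0$ and all sufficiently large $k$, there is a constant $\beta_k$ such that $\mathrm{KL}(\omega_S\,\|\,\omega^k_S)\le\varepsilon|S|+\beta_k$ for every finite $S$.*

*Proof.* Fix $\delta\in(0,\frac12)$. Put $m_D=0$. For $i=D,\dots,1$, let $m_{i-1}\ge m_i$ be given by Proposition 1 for $m=m_i$. Write $z(I)=z_{m_{|I|}}(I)$.

Let $p_I$ be the conditional distribution of $z(I)$ given $(z(J))_{J\subsetneq I}$, taken to be uniform on null conditioning events. By symmetry, $p_I$ depends only on the $m_0$-type of $I$. There are finitely many such kernels, on finite spaces. For large $k\ge m_0$, we can therefore replace each $p_I$ with $I\ne\emptyset$ by a kernel $\tilde p_I\ge e^{-\delta}p_I$ whose probabilities are multiples of $1/k$ and which still depends only on the type. Put $\tilde p_\emptyset=p_\emptyset$.

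Let $\mathcal I$ be the family of subsets of the sets $[x]$, $x\in S$, listed in order of size. Let $\mu$ be the true distribution of $(z(I))_{I\in\mathcal I}$, and let $\nu=\prod_{I\in\mathcal I}\tilde p_I$. No set listed before $I$ contains $I$. The profiles $z(J)$, $J\subsetneq I$, determine all $z_{m_{|I|-1}}(J)$, $J\subsetneq I$. The chain rule and Proposition 1 give
$$\mathrm{KL}(\mu\|\nu)\le\sum_{I\in\mathcal I,\ I\ne\emptyset}\Big[\delta+H\big(z(I)\mid z(J):J\subsetneq I\big)-H\big(z(I)\mid z(J):J\text{ before }I\big)\Big]\le2^{D+1}\delta|S| .$$

For $x\in S$, let $y(x)$ be the coordinate of $z([x])$ that corresponds to $\iota x$. Under $\mu$, the vector $y$ has distribution $\omega_S$. Let $\nu_S$ be its distribution under $\nu$. By data processing, $\mathrm{KL}(\omega_S\|\nu_S)\le2^{D+1}\delta|S|$.

To sample from $\nu$, first draw $\zeta=z(\emptyset)$. Then compute each $z(I)$ from the type of $I$, the profiles of its proper subsets, and an independent uniform category $c(I)\in\{1,\dots,k\}$. Unwinding this recursion gives
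$$y(x)=\rho_\zeta(\tau_k(x),c(x))$$
for a prediction function $\rho_\zeta$ with values in $\{0,1\}$.

Let $n_k$ be the number of entries of a prediction function. The functions within $\delta$ of $\rho_\zeta$ in every entry have prior probability $\delta^{n_k}$. For a given assignment, each of them reproduces the outcomes of $\rho_\zeta$ on $S$ with probability at least $(1-\delta)^{|S|}$. Averaging over $c$ and $\zeta$ gives
$$\omega^k_S\ge\delta^{n_k}(1-\delta)^{|S|}\,\nu_S .$$
Therefore
$$\mathrm{KL}(\omega_S\|\omega^k_S)\le(2^{D+1}+2)\,\delta|S|+n_k\log(1/\delta).$$
Choose $\delta$ small enough. □

Apply Lemma 7 to $S=\{x_1,\dots,x_t\}$. The chain rule, Pinsker's inequality and Jensen's inequality give, for every $\bar x$,
$$2\Delta_t(l^k;\omega,\bar x)^2\le\tfrac1t\,\mathrm{KL}(\omega_S\|\omega^k_S)\le\varepsilon+\beta_k/t .$$
Since $\omega_C\ge\alpha_k\omega^k$, the same bound holds for $l_C$ with $\beta_k+\log(1/\alpha_k)$ in place of $\beta_k$. Both limits follow.

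C.2. **Part (ii).** Suppose that the group $V$ generated by $G_A$ and $G_B$ has infinite index in $G_C$, where $C=A\cap B$. Both sets are then nonempty. If $|A|=|B|$, add a feature outside $A\cup B$ to $B$, leaving $V$ unchanged. We still have $G_A,G_B\subseteq V$. Let $D=\max(|A|,|B|)$ and choose instances $a,b$ with $[a]=A$ and $[b]=B$. They lie in different orbits.

Attach independent fair bits $\eta(gV)$ to the cosets of $V$. Given $\eta$, let outcomes be independent, with each of $\theta(ga)$ and $\theta(gb)$ equal to $\eta(gV)$ with probability $\frac34$. All other outcomes are $0$. This defines a symmetric $\omega$.

Let $C'$ be the set of features with a finite $G_C$-orbit. It is finite, and $G_{C'}$ has finite index in $G_C$. So $G_{C'}$ has only infinite orbits on $M\setminus C'$ and on $G_C/V$. By Neumann's lemma, there are $g_n\in G_{C'}$ such that the cosets $g_nV$ are distinct and the sets $g_n((A\cup B)\setminus C')$ are disjoint. Put
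$$x_{2n-1}=g_na,\qquad x_{2n}=g_nb .$$
These instances are distinct, and any two of them share only features in $C'$.

Fix $\tau$ and $k$. Define the *kind* of period $s$ as $\tau(x_s)$ together with the parity of $s$. Under $\omega^{\tau,k}$, condition on $\rho$ and on the categories of subsets of $C'$. The outcomes along $\bar x$ are then independent, with probabilities that depend only on the kind. Hence the prediction of $l^{\tau,k}$ in a given period depends only on the numbers of past ones of each kind.

In period $2n$, write this prediction as $\phi_n(Z+ye)$. Here $Z$ is the vector of counts from the first $2n-2$ periods, $y=\theta(x_{2n-1})$, and $e$ is the unit vector for the kind of period $2n-1$. Under $\omega$, the bit $y$ is fair and independent of $Z$. The Bayesian predicts $\frac38+\frac y4$.

There are finitely many kinds, so the number of earlier periods of the same kind as period $2n-1$ tends to infinity. Given $\eta$, the corresponding count is independent of the other counts. It is a sum of two independent binomial variables with success probabilities $\frac14$ and $\frac34$. The total variation distance between the distributions of $Z$ and $Z+e$ therefore tends to zero. The expected error in period $2n$ is
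$$\tfrac12E\big|\phi_n(Z)-\tfrac38\big|+\tfrac12E\big|\phi_n(Z+e)-\tfrac58\big|\ge\tfrac18-o(1).$$
Averaging over all periods gives the bound $\frac1{16}$. □

## APPENDIX D. PROOF OF THEOREM 2

For a set $Z$, let $\mathbb F_2[Z]$ be the vector space of its finite subsets under symmetric difference. Write $|v|$ for cardinality.

D.1. **Codes.** Divide the periods into consecutive blocks of lengths $n^2$, $n=2,3,\dots$. In block $n$, choose a maximal subspace $U_n$ whose nonzero elements have cardinality at least $2n$. By maximality, every coset has an element of cardinality below $2n$. So $U_n$ has codimension at most $2n\log_2(n^2+1)$ in its block.

Let $U^*=\bigoplus_nU_n$. Choose a basis $v_1,v_2,\dots$ block by block, with coordinate functionals $\varphi_i$. Put $r_i=n$ if $v_i$ lies in block $n$. Then $r_i\ge2$, $r_i\to\infty$, and
$$\varphi_i(u)=0\quad\text{whenever }u\in U^*\text{ and }|u|<2r_i.\tag{D.1}$$

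D.2. **The environment.** A *parity system* on $Z$ consists of

- a subadditive function $\|\cdot\|:\mathbb F_2[Z]\to\{0,1,2,\dots\}$ with $\|v\|\le|v|$;
- functions $s_i:\{v:\|v\|<r_i\}\to\mathbb F_2$ that vanish on singletons and satisfy, for every finite list $(u_l)$ in their domain,
$$\sum_lu_l=0\ \text{ and }\ \sum_l\|u_l\|<2r_i\quad\Longrightarrow\quad\sum_ls_i(u_l)=0.\tag{D.2}$$

Applying (D.2) to $v$ and its singletons shows that $s_i(v)=0$ when $|v|<r_i$. A finite set therefore carries only finitely many parity systems. One of them is the trivial system, with $\|v\|=|v|$ and $s_i=0$.

**Lemma 8.** *Parity systems on $Z_1$ and $Z_2$ that agree on $Z_1\cap Z_2$ have a common extension to $Z_1\cup Z_2$.*

*Proof.* Let $\|v\|$ be the minimum of $\|b\|+\|c\|$ over decompositions $v=b+c$ with $b\in\mathbb F_2[Z_1]$ and $c\in\mathbb F_2[Z_2]$. This function is subadditive and at most $|v|$. It extends both given functions, by their subadditivity. For a decomposition with $\|b\|+\|c\|<r_i$, put $s_i(v)=s_i(b)+s_i(c)$.

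Consider such pairs $(b_l,c_l)$ with $\sum_l(b_l+c_l)=0$ and $\beta+\gamma<2r_i$, where $\beta=\sum_l\|b_l\|$ and $\gamma=\sum_l\|c_l\|$. The vector $a=\sum_lb_l=\sum_lc_l$ lies in $\mathbb F_2[Z_1\cap Z_2]$, and $\|a\|\le\min(\beta,\gamma)<r_i$. Both $\|a\|+\beta$ and $\|a\|+\gamma$ are below $2r_i$. Condition (D.2) in the two systems gives
$$\sum_ls_i(b_l)=s_i(a)=\sum_ls_i(c_l).$$
For two decompositions of one vector, this shows that $s_i$ is well defined. For general lists, it proves (D.2). □

Consider the finite structures that consist of objects $A^1$, properties $A^2$ and a parity system on $A^1\times A^2$. They can be described in a countable relational language, and there are finitely many of each size. The class is closed under substructures. It has disjoint amalgamation: apply Lemma 8 to the two rectangles, and apply it again to add the remaining pairs with the trivial system.

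By Fraïssé's theorem (Hodges (1993), Section 7.1), there is a countable structure $M=X^1\cup X^2$ of this kind in which every isomorphism between finite substructures extends to an automorphism, and into which every countable structure of this kind embeds. Its automorphism group $G$ is closed and oligomorphic. Disjoint amalgamation makes all its orbits on $M$ infinite.

D.3. **The distributions.** The set $U=\{v\in\mathbb F_2[X^1\times X^2]:\|v\|=0\}$ is a $G$-invariant subspace. Each $s_i$ is a $G$-invariant linear functional on it. For $\sigma\in\mathbb F_2^{\mathbb N}$, consider the equations
$$\sum_{x\in v}\theta(x)=\sum_i\sigma_is_i(v)\qquad(v\in U).$$
The right side is a finite sum and is linear in $v$. The solutions on $X^1\times X^2$ thus form a nonempty $G$-invariant coset of a compact group. Let $\omega_\sigma$ be the uniform (Haar) distribution on this coset. It is symmetric.

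Take any sequence of distinct object–property pairs and identify periods with pairs. On the rectangle spanned by the sequence, define
$$\|v\|=\min_{u\in U^*}|v+u|,\qquad s_i(v)=\varphi_i(u)\ \text{ for any }u\in U^*\text{ with }|v+u|<r_i .$$
By (D.1), $s_i$ is well defined and vanishes on singletons. For a list as in (D.2), the nearest elements of $U^*$ sum to a vector of cardinality below $2r_i$. So (D.1) gives (D.2) as well. Embed this structure in $M$, and let $\bar x$ be the image of the sequence.

The elements of $U$ supported on $\bar x$ are exactly those of $U^*$. Under $\omega_\sigma$, the outcome sequence $(y_s)$ is therefore uniform on the solutions of
$$\sum_{s\in v_i}y_s=\sigma_i\qquad(i=1,2,\dots).$$
In block $n$, all but at most $2n\log_2(n^2+1)$ outcomes are determined by earlier ones. The Bayesian thus predicts exactly in all but $O(t^{2/3}\log t)$ of the first $t$ periods. This proves the first claim.

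Finally, draw $\sigma$ uniformly. The outcomes $(y_s)$ are then independent fair bits. For any learning rule $l$, the variable $|l(d_s,x_s)-y_s|$ has conditional mean $\frac12$ given the past. By the strong law for bounded martingale differences, its time average converges to $\frac12$ almost surely. By Fubini's theorem, the same holds $\omega_\sigma$-almost surely for almost every $\sigma$. For any such $\sigma$, bounded convergence and the first claim give $\Delta_t(l;\omega_\sigma,\bar x)\to\frac12$. □
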